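# A short proof of global convergence of the accelerated Hager-Zhang projection method for Lipschitz monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halilu et al. [Filomat 38:12 (2024), 4117–4146] introduced an accelerated Hager-Zhang projection (AHZP) method for convex constrained monotone equations $F(x)=0$. Their main theorem states that $\liminf\|F(x_k)\|=0$. We give a short, self-contained proof that examines a single iteration. Its main point is that the line search is a test on an angle, and every sufficiently short step passes this test. No boundedness of iterates or trial residuals, no subsequence and no argument by contradiction is needed. We assume that $F$ is monotone and Lipschitz continuous, that a feasible solution exists and, as in the original theorem, that the Hager-Zhang parameter is nonnegative and bounded. The original hypotheses of uniform monotonicity and a local error bound are dropped, and the conclusion is strengthened to $\|F(x_k)\|\to0$ with an explicit iteration bound.

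## 1. Introduction

Equilibrium models and sparse recovery problems often lead to a constrained system

$$F(x)=0,\qquad x\in\Phi, \tag{1}$$

in which $F:\mathbb R^n\to\mathbb R^n$, and $\Phi$ is a nonempty closed convex subset of $\mathbb R^n$. We write $\|\cdot\|$ for the Euclidean norm, $F_k$ for $F(x_k)$, and $S^*$ for the solution set of (1).

**Definition 1.1.** The map $F$ is *monotone* if $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y\in\mathbb R^n$. It is *uniformly monotone* if the right-hand side can be replaced by $\mu\|x-y\|^2$ for some $\mu>0$.

Most derivative-free methods for (1) descend from the projection technique of Solodov and Svaiter [10]. A search from $x_k$ along a direction $d_k$ produces a hyperplane that separates $x_k$ from $S^*$, and the iterate is moved toward that hyperplane. A common line search, used for instance by Li and Li [8], accepts the step $\alpha$ when

$$-F(x_k+\alpha d_k)^Td_k\ \ge\ \sigma\alpha\,\|F(x_k+\alpha d_k)\|\,\|d_k\|^2. \tag{2}$$

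Halilu et al. [4] combined (2) with a modification of the conjugate gradient direction of Hager and Zhang [3]. Their main result [4, Theorem 3.6] is that $\liminf\|F_k\|=0$ under Lipschitz continuity, uniform monotonicity and a local error bound. The proof first uses a limit argument to show that the line search terminates. It then bounds, in turn, the sequences $x_k$, $F_k$ and $d_k$, the trial points, and the residuals at the trial points. Finally it shows that $\alpha_k\|d_k\|\to0$ and derives a contradiction from a rejected step.

General frameworks for such methods were given by Gonçalves and Menezes [2] and by Ou and Li [9]. Jin, Wang and Deng [6, Lemma 4.2 and Theorem 4.1] give a proof of this general kind. It does not need Lipschitz continuity, but it uses the same chain of bounds, followed by convergent subsequences and a contradiction.

The shortest related argument we know is that of Hamiss, Alshahrani and Syed [5, Lemmas 7–9 and Theorem 2]. Their step-size estimate relies on clipping the factor $\|F(x_k+\alpha d_k)\|$ in (2) to a fixed interval. AHZP does not clip this factor, and the usual substitute for clipping is again the chain of bounds. Kimiaei, Shabani and Breuß [7] work with an angle condition, which they enforce by modifying the direction, and with a line search that omits the factor.

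The purpose of this note is to show that the chain of bounds is unnecessary. At a trial point $y=x_k+\alpha d_k$ with $F(y)\neq0$, the test (2) says exactly that

$$\cos\angle\big(F(y),-d_k\big)\ \ge\ \sigma\|y-x_k\|. \tag{3}$$

The size of $F(y)$ plays no part in it. At $y=x_k$ the cosine is at least a positive constant. By Lipschitz continuity it keeps a third of that constant within a distance proportional to $\|F_k\|$. This one observation shows both that the line search terminates and that its step is not too short.

Consequently, if $F$ is monotone and Lipschitz, $S^*\ne\emptyset$ and the Hager-Zhang parameter is bounded as in [4], each iteration lowers the squared distance to every solution by at least a fixed multiple of $\min\{1,\|F_k\|\}^4$. The theorem follows by summation.

The simplification lies in this treatment of the line search (Lemma 3.4) and in the steps it removes. The other ingredients are known, and we prove them in full. Lemma 3.3 condenses the estimates (30) and (52) of [4], the distance inequality for the projection step comes from [10], and the backtracking principle goes back to Armijo [1].

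Section 2 recalls the algorithm, Section 3 contains the proof, and Section 4 concludes.

## 2. The Hager-Zhang direction and the AHZP algorithm

Let $P_\Phi$ be the Euclidean projection onto $\Phi$. We use only the standard inequality

$$\|P_\Phi[x]-y\|\le\|x-y\|\qquad(x\in\mathbb R^n,\ y\in\Phi). \tag{4}$$

Fix $c,r,H>0$. The first direction is $d_0=-F_0$. For $k\ge1$, let $z_{k-1}$ be the previously accepted trial point and, suppressing indices, put

$$s=z_{k-1}-x_{k-1},\qquad w=F_k-F_{k-1}+rs,\qquad \psi=w+\Big(1+\max\Big\{0,-\frac{s^Tw}{\|s\|^2}\Big\}\Big)s .$$

The direction of [4] is

$$d_k=-\Big(c+\frac{\|w\|}{\|s\|}\Big)F_k+\frac{F_k^Tw}{s^T\psi}\,s-\theta_k\frac{\|w\|^2\,F_k^Ts}{(s^T\psi)^2}\,s. \tag{5}$$

In [4] the parameter $\theta_k$ is obtained by comparison with a Newton direction, made nonnegative in [4, (29)], and capped at $H$ in [4, (38)]. Its formula does not matter here, and we allow **any** choice $\theta_k\in[0,H]$.

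**Algorithm 1 (AHZP [4]).**

**Input:** $x_0\in\Phi$, $\xi,\sigma>0$, $\rho\in(0,1)$, $\zeta\in(0,2)$ and a tolerance $\epsilon\ge0$. Set $k=0$.

**Step 1:** Stop if $\|F_k\|\le\epsilon$. Otherwise form $d_k$.

**Step 2:** Let $\alpha_k$ be the first of $\xi,\xi\rho,\xi\rho^2,\dots$ accepted by (2), and put $z_k=x_k+\alpha_kd_k$.

**Step 3:** Stop if $z_k\in\Phi$ and $\|F(z_k)\|\le\epsilon$.

**Step 4:** Put

$$u_k=\frac{F(z_k)}{\|F(z_k)\|},\qquad h_k=u_k^T(x_k-z_k),\qquad x_{k+1}=P_\Phi[x_k-\zeta h_ku_k]. \tag{6}$$

Increase $k$ by one and return to Step 1.

**Remark 2.1.** The vector $h_ku_k$ is written $\lambda_kF(z_k)$ in [4]. It is undefined if $z_k$ is a zero of $F$ outside $\Phi$, so we agree that Step 2 rejects such points. This changes no run on which the original algorithm is defined. Under the hypotheses of [4] the case never arises, because a uniformly monotone map has at most one zero and $S^*\neq\emptyset$.

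## 3. Convergence Analysis

**Assumption 3.1.**

- **(B1)** There is $L>0$ such that $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.
- **(B2)** $F$ is monotone and $S^*\ne\emptyset$.

**Remark 3.2.** The hypotheses of [4] are (A1), which is (B1); (A2), uniform monotonicity; and (A3), an error bound near a point of $S^*$. The existence of a solution is presupposed in (A3) and used in [4, Lemma 3.5]. It cannot be omitted, as $F(x)=x$ with $\Phi=[1,\infty)$ shows. Thus Assumption 3.1 is weaker than the hypotheses of [4].

The two lemmas below concern an iteration $k$ that has been reached with $F_k\ne0$ and, if $k\ge1$, with $s\ne0$. They use the constants

$$c_0=\min\{1,c\},\qquad Q=2L+r,\qquad \kappa=\frac{c_0}{1+c+2Q+HQ^2}<1,\qquad b=\min\Big\{\xi c_0,\ \frac{\rho\kappa}{3L},\ \frac{\rho\kappa}{3\sigma}\Big\}.$$

**Lemma 3.3.** *Under (B1),*

$$\|d_k\|\ge c_0\|F_k\|\qquad\text{and}\qquad -F_k^Td_k\ge\kappa\|F_k\|\|d_k\|. \tag{7}$$

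*Proof.* This is clear for $k=0$. Let $k\ge1$ and $q=\|w\|/\|s\|$. Since $x_{k-1}\in\Phi$, (4) and (6) give $\|x_k-x_{k-1}\|\le\zeta|h_{k-1}|\le2\|s\|$. Hence $q\le Q$ by (B1).

By definition, $s^T\psi=\|s\|^2+\max\{s^Tw,0\}\ge\|s\|^2$. So the second term of (5) has norm at most $q\|F_k\|$, and the third has norm at most $Hq^2\|F_k\|$. The third term, taken with its sign, has nonpositive inner product with $F_k$. Therefore

$$-F_k^Td_k\ge c\|F_k\|^2\qquad\text{and}\qquad\|d_k\|\le(c+2Q+HQ^2)\|F_k\|.$$

The first inequality and Cauchy–Schwarz give the first part of (7). The two inequalities together give the second part. ∎

**Lemma 3.4.** *Under (B1), the line search terminates and*

$$\|z_k-x_k\|\ge b\min\{1,\|F_k\|\}. \tag{8}$$

*Proof.* Consider a trial point $y=x_k+\alpha d_k$ whose distance $t=\alpha\|d_k\|$ from $x_k$ satisfies

$$t\le t_k:=\frac\kappa3\min\Big\{\frac{\|F_k\|}{L},\ \frac1\sigma\Big\}.$$

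By (B1), $\|F(y)-F_k\|\le\frac\kappa3\|F_k\|$. In particular $0<\|F(y)\|\le2\|F_k\|$, and (7) gives

$$-\frac{F(y)^Td_k}{\|d_k\|}\ \ge\ \kappa\|F_k\|-\frac\kappa3\|F_k\|\ \ge\ \frac\kappa3\|F(y)\|\ \ge\ \sigma t\,\|F(y)\|.$$

This is (2). So every trial step of length at most $t_k$ is accepted, and the search terminates. The accepted step is either the first one, of length $\xi\|d_k\|\ge\xi c_0\|F_k\|$, or $\rho$ times a rejected one, and hence longer than $\rho t_k$. In both cases (8) holds. ∎

The following theorem contains [4, Theorem 3.6].

**Theorem 3.5.** *Let Assumption 3.1 hold, let $\theta_k\in[0,H]$ for all $k$, and put $\gamma=\zeta(2-\zeta)\sigma^2b^4$. Then Algorithm 1 is well defined, and for every $x^*\in S^*$ each execution of Step 4 satisfies*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\gamma\min\{1,\|F_k\|\}^4. \tag{9}$$

*If the algorithm does not stop, then*

$$\lim_{k\to\infty}\|F(x_k)\|=0.$$

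*If $0<\epsilon\le1$, it stops after at most $\|x_0-x^*\|^2/(\gamma\epsilon^4)$ executions of Step 4.*

*Proof.* By Lemma 3.4, $z_k$ exists and differs from $x_k$, so $s\ne0$ at the next iteration. With Remark 2.1, induction shows that the algorithm is well defined.

Multiplying (2) at $\alpha=\alpha_k$ by $\alpha_k/\|F(z_k)\|$ gives $h_k\ge\sigma\|z_k-x_k\|^2$. Monotonicity and $F(x^*)=0$ give $u_k^T(z_k-x^*)\ge0$, that is, $u_k^T(x_k-x^*)\ge h_k$. Hence, by (4),

$$
\begin{aligned}
\|x_{k+1}-x^*\|^2&\le\|x_k-x^*\|^2-2\zeta h_k\,u_k^T(x_k-x^*)+\zeta^2h_k^2\\
&\le\|x_k-x^*\|^2-\zeta(2-\zeta)h_k^2\\
&\le\|x_k-x^*\|^2-\zeta(2-\zeta)\sigma^2\|z_k-x_k\|^4 .
\end{aligned}
$$

Inserting (8) gives (9). Summing (9) over the executions of Step 4 yields

$$\gamma\sum_k\min\{1,\|F_k\|\}^4\le\|x_0-x^*\|^2.$$

If there are infinitely many terms, they tend to zero, and so does $\|F_k\|$. If $0<\epsilon\le1$, each term is at least $\epsilon^4$ by Step 1, which bounds their number. ∎

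The proof is complete. Two remarks relate it to the remaining statements of [4].

**Remark 3.6.** Section 2 of [4] defines $s$ as the trial step, as we do (up to a shift of index). The estimates (22) and (37) there treat it as $x_k-x_{k-1}$. Theorem 3.5 holds for either reading. Indeed, Lemma 3.3 uses only that $s\ne0$ and $\|x_k-x_{k-1}\|\le2\|s\|$. For $s=x_k-x_{k-1}$, the second property is trivial and the first follows from (9) at iteration $k-1$.

**Remark 3.7.** As printed, (A3) requires $\delta\operatorname{dist}(x,S^*)\le\|F(x)\|^2$ on a ball about $x^*$, for some $\delta>0$. The linear rate stated in [4, Theorem 3.7] under (A1)–(A3) also follows from (9). By (A2), $S^*=\{x^*\}$ and $\mu\|x_k-x^*\|\le\|F_k\|\to0$. So for large $k$, (9) and (A3) give

$$\|x_{k+1}-x^*\|^2\le(1-\gamma\delta^2)\|x_k-x^*\|^2.$$

This implication is only formal, however. Together, (A1)–(A3) would force $\delta\|x-x^*\|\le L^2\|x-x^*\|^2$ for all $x$ near $x^*$, which is impossible. Theorem 3.5 makes no use of this inconsistency. It needs no error bound, so it also proves [4, Theorem 3.6] when (A3) is replaced by the usual unsquared bound or deleted. We do not claim a linear rate under the unsquared bound.

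## 4. Conclusion

For a monotone Lipschitz map with a feasible zero, and a Hager-Zhang parameter in $[0,H]$, global convergence of the AHZP method follows from one estimate each for the direction, the line search and the projection. Reading the line search as the angle test (3) removes the separate termination lemma, the boundedness arguments and the final contradiction. It also gives the decrease (9), with a constant that depends only on $L$ and the parameters of the method. The direction enters only through (7), so the same proof applies to any direction satisfying those two inequalities with fixed constants $c_0>0$ and $\kappa\in(0,1]$.
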